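\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\bf E}\,}
\newcommand{\rms}[1]{\left\|#1\right\|_{\rm rms}}
\newcommand{\AR}{{\rm AR}_p}
\newcommand{\MA}{{\rm MA}_p}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Estimating the Smoothed Log-Spectrum\\
When the Memory Is Almost as Long as the Record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel smoothed log-spectrum of an autoregression or moving average of
order $p$ is estimated from one record of length $N$. The spectrum lies
between two positive constants but is otherwise arbitrary, and the
innovations need not be Gaussian. For bandwidth $h$, uniformly consistent
estimation is possible if and only if $(N-p)(h+1/p)\to\infty$. In particular,
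the innovation variance can be estimated as soon as $n=N-p\to\infty$, however
large $p$ is. Its root mean square error is at most $Cn^{-c/\ln\ln n}$. For
long moving averages, only the constants in this bound can be improved.
\end{abstract}

\section{INTRODUCTION}

Let $x_1,\ldots,x_N$ be one record of a real, zero mean time series whose
spectral density satisfies $S_{\min}\le S(f)\le S_{\max}$, for given constants
$0<S_{\min}<S_{\max}$. The quantity of interest is a kernel average of the
log-spectrum, $\theta=\ln S$:
\begin{equation}\label{target}
\theta_h(f_0)=\int\kappa(u)\,\theta(f_0+hu)\,du ,\qquad 0\le h\le1,\quad
0<f_0<\tfrac12 .
\end{equation}
Here $\kappa$ is a probability density of bounded variation on
$[-\frac12,\frac12]$. For $h=0$, (\ref{target}) is the value $\theta(f_0)$.
For $h=1$ and $\kappa=1$, it is the logarithm of the innovation variance.

There are two standard ways to estimate (\ref{target}). The first is to smooth
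the logarithm of the periodogram or, as Riedel and Sidorenko \cite{RS}
proposed, of a multi-taper estimate. The second is to fit an autoregression.
Both need a memory which is short compared with the record. For example, let
$x_t=\varphi x_{t-p}+e_t$ have unit variance, and let $N=p+n\le2p$. The mean
periodogram is $1+2\varphi(n/N)\cos2\pi pf$. This is nearly that of unit white
noise when $n\ll N$, although $\int\theta=\ln(1-\varphi^2)$. A least squares
fit of order $p$ has only $n$ equations, and its residuals vanish.

We find exactly how long the memory may be. Over autoregressions of order $p$,
and also over moving averages of order $p$, the minimax error in estimating
(\ref{target}) tends to zero if and only if
\begin{equation}\label{nh}
n_h\equiv(N-p)_+\left(h+\frac1p\right)\ \longrightarrow\ \infty .
\end{equation}
Thus the spectrum at one frequency requires $N/p\to\infty$, while an average
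of its logarithm over a fixed band requires only $N-p\to\infty$. In the latter
case, the number of observations needed beyond the order is bounded
independently of the order.

Section \ref{PROD} constructs estimates of products of spectral values.
Section \ref{PRED} combines them into an estimate of the prediction variance,
and Section \ref{SMOOTH} derives from this an estimate of (\ref{target}).
Section \ref{LOWER} gives the lower bounds. Earlier work is discussed in
Section \ref{REM}, and Section \ref{SUM} is a summary. The appendix proves a
bound on products of Toeplitz matrices.

\section{STATISTICS OF SINGLE-TAPER PRODUCT ESTIMATORS}\label{PROD}

Frequencies lie on the circle ${\mathbb R}/{\mathbb Z}$, and $|f|$ is the
distance from $f$ to the nearest integer. We write
$\hat v(f)=\sum_tv_te^{-2\pi itf}$ and $\rms{Z}=(\E|Z|^2)^{1/2}$. The positive
constants $c,C$ may change from line to line. They depend at most on
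$S_{\min},S_{\max},\kappa,f_0$ and the moment bound $\mu$ below.

We call the series {\em linear} if
\[
x_t=\sum_\alpha\sum_{j\in{\mathbb Z}}\psi_{\alpha,t-j}\,e_{\alpha,j},
\qquad\mbox{so that}\qquad S=\sum_\alpha|\hat\psi_\alpha|^2 .
\]
Here $\alpha$ runs over a finite set, and the real variables $e_{\alpha,j}$
are independent, with mean zero, variance one and
$\E|e_{\alpha,j}|^3\le\mu$. We fix $\mu\ge2$, so that Gaussian series are
included. The index $\alpha$ makes the class closed under subsampling: split
$j$ into residue classes. In this section and the next, the series is linear
and is scaled so that $S_{\max}=1$.

A nonnegative multi-taper estimate has mean $\int WS$, where its spectral
window $W$ is an even, nonnegative trigonometric polynomial of degree less
than $N$. Its higher moments involve correlations between the tapered
transforms, and these are unknown when $S$ is rough. We therefore replace it
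by a {\em single} taper with the same window.

By the Fej\'er--Riesz theorem \cite[Ch.~1]{GS}, every such $W\not\equiv0$
equals $|\hat\nu|^2$ for a real vector $(\nu_0,\ldots,\nu_{N-1})$. We take the
unique factor for which $\nu_0>0$ and $\sum\nu_tz^t$ has no zeros in $|z|<1$.
It depends continuously on $W$, and $\ln\nu_0^2=\int\ln W$. Put
$x[W]=\sum_t\nu_tx_{t+1}$. Then
\begin{equation}\label{twin}
\E x[W]^2=\int WS,\qquad \big|\E x[W]\,x[W']\big|\le\int\sqrt{WW'} .
\end{equation}
Since $|\hat\psi_\alpha|\le1$, the coefficient of each $e_{\alpha,j}$ in
$x[W]$ has modulus at most $\int\sqrt W$.

Next we split the lags $m$ according to $N-|m|$, the number of times that they
occur in the record. Let $p\ge0$ and $n=N-p\ge12$. A {\em scale} is a number
$L=N2^{-j}>n/4$ with integer $j\ge1$. Let $\phi$ be the continuous function
which vanishes outside $(1,4)$, equals $1$ at $2$, and is linear on $[1,2]$
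and $[2,4]$. Define
\[
\phi_L(m)=\phi\Big(\frac{N-|m|}{L}\Big),\qquad
V_L(f)=\sum_m\phi_L(m)e^{2\pi imf},\qquad \xi_L=V_L*S .
\]
Since $\phi(u)+\phi(2u)=1$ on $[1,2]$,
\begin{equation}\label{unity}
\sum_L\phi_L(m)=1\qquad\mbox{for }|m|\le p .
\end{equation}

For real $L\ge1$, let $F_L(f)=\sum_m(1-|m|/L)_+e^{2\pi imf}$ be the Fej\'er
kernel, and let $\Gamma_L(f)=L/(1+L|f|)$. Poisson summation gives, for every
real $m_0$,
\[
\sum_m\Big(1-\frac{|m-m_0|}L\Big)_+e^{2\pi imf}
=\sum_j\frac{\sin^2\pi L(f+j)}{\pi^2L(f+j)^2}\,e^{2\pi im_0(f+j)} .
\]
Each $\phi_L$ is a positive combination of such triangles with total weight at
most $3$. For $L\le N/4$, the centers are $\pm(N-2L)$ with weight $1$ and
$\pm(N-3L)$ with weight $\frac12$. For $L=N/2$, there is one triangle,
centered at $0$. Hence
\begin{equation}\label{fejer}
|V_L|\le3F_L\le C\,\Gamma_L^2/L,\qquad \int F_L=1,\qquad
\int\Gamma_L\le2\ln(1+L),\qquad |\xi_L|\le3 .
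\end{equation}

Fix scales $L_1,\ldots,L_r$, with least value $L_-$ and greatest value $L_+$.
For ${\bf f}=(f_1,\ldots,f_r)$, we wish to estimate the product
$\xi({\bf f})=\prod_i\xi_{L_i}(f_i)$. For each sign vector
$\epsilon\in\{\pm1\}^r$, the function
\[
W_{\epsilon,{\bf f}}(u)=\frac12\sum_{i=1}^r\sum_{\pm}
\big(3F_{L_i}+\epsilon_iV_{L_i}\big)(u\pm f_i)
\]
is a window of the above kind. We have
$\int W_{\epsilon,{\bf f}}S=v_0+\sum_i\epsilon_i\xi_{L_i}(f_i)\le6r$, where
$v_0$ does not depend on $\epsilon$. Expanding the $r$th power shows that
\begin{equation}\label{polar}
\sum_\epsilon\epsilon_1\cdots\epsilon_r
\Big(\int W_{\epsilon,{\bf f}}S\Big)^r=2^rr!\,\xi({\bf f}).
\end{equation}
A centered Gaussian variable of variance $v$ has $2r$th moment
$(2r-1)!!\,v^r$, and $2^rr!(2r-1)!!=(2r)!$. This leads to the estimator
\begin{equation}\label{U}
U({\bf f})=\frac1{(2r)!}\sum_\epsilon\epsilon_1\cdots\epsilon_r\,
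\Phi\big(x[W_{\epsilon,{\bf f}}]\big),\qquad
\Phi(y)=y^{2r}\chi(y/\tau),\qquad \tau^2=24r\ln L_- .
\end{equation}
Here $\chi$ is a fixed smooth function with
${\bf 1}_{[-1,1]}\le\chi\le{\bf 1}_{[-2,2]}$. Without this cutoff, (\ref{U})
would be exactly unbiased for every Gaussian series.

\begin{lem}\label{Lprod}
Let $\lambda\ge\max(2,r,\ln L_+)$. Then $|U|\le\lambda^{Cr}$. Suppose that
$|K({\bf f})|\le q({\bf f})$, where $K$ is nonrandom and $q$ is a probability
density whose one dimensional marginal densities are at most $M$. Then
\[
\rms{\int K({\bf f})\,[U({\bf f})-\xi({\bf f})]\,d{\bf f}}
\le\lambda^{Cr}\left(L_-^{-1/4}+(M/L_-)^{1/2}\right).
\]
\end{lem}

\pf The function $\Phi$ and its first three derivatives are bounded by
$\lambda^{Cr}$, which gives the first claim. For the second, fix $\epsilon$
and drop it from the notation. Put
\[
y_{\bf f}=x[W_{\bf f}],\qquad
Z_{\bf f}=\Phi(y_{\bf f})-(2r-1)!!\,\big(\E y_{\bf f}^2\big)^r .
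\]
By (\ref{polar}), it suffices to bound $\int KZ_{\bf f}\,d{\bf f}$. From
(\ref{fejer}),
$\sqrt{W_{\bf f}(u)}\le CL_-^{-1/2}\sum_{i,\pm}\Gamma_{L_i}(u\pm f_i)$.
Therefore
\begin{equation}\label{sqrtW}
\int\sqrt{W_{\bf f}(u)}\,du\le Cr\lambda L_-^{-1/2},\qquad
\int q({\bf f})\sqrt{W_{\bf f}(u)}\,d{\bf f}\le Cr\lambda ML_-^{-1/2}.
\end{equation}

Enumerate the innovations, and write
$(y_{\bf f},y_{{\bf f}'})=\sum_ja_je_j$ with $a_j\in{\mathbb R}^2$. Then
$\sum|a_j|^2\le12r$ and $\sup|a_j|\le Cr\lambda L_-^{-1/2}$. Following
Lindeberg, replace the $e_j$ one at a time by standard Gaussian variables.
Taylor's formula shows that $\E Z_{\bf f}Z_{{\bf f}'}$ changes by at most
\[
\mu\lambda^{Cr}\sum|a_j|^3\le\lambda^{Cr}L_-^{-1/2}.
\]

In the Gaussian case, ${\bf P}(|y_{\bf f}|>\tau)\le2L_-^{-2}$. The
Cauchy--Schwarz inequality then gives
$|\E Z_{\bf f}|\le\lambda^{Cr}L_-^{-1}$. Also,
$|{\bf Cov}[\Phi(y),\Phi(y')]|\le\|\Phi'\|_\infty^2|\E yy'|$ for a centered
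Gaussian pair, because the derivative of this covariance with respect to
$\E yy'$ is $\E\Phi'(y)\Phi'(y')$. With (\ref{twin}), we obtain for the
original series
\[
|\E Z_{\bf f}Z_{{\bf f}'}|\le\lambda^{Cr}
\Big(L_-^{-1/2}+\int\sqrt{W_{\bf f}W_{{\bf f}'}}\Big).
\]
Integrate this against $q({\bf f})q({\bf f}')$. By the two bounds in
(\ref{sqrtW}), the result is at most $\lambda^{Cr}(L_-^{-1/2}+M/L_-)$. \epf

\section{MULTI-SCALE ESTIMATE OF THE PREDICTION VARIANCE}\label{PRED}

For a bounded function $g$, let $T(g)$ be the Toeplitz matrix with entries
$\int g(f)e^{2\pi i(s-t)f}df$, $0\le s,t\le p$. The error variance of the best
linear predictor from $p$ past values is $\sigma_p^2=1/[T(S)^{-1}]_{00}$. We
first estimate the entries of $T(S)^k$ and, for a moving average, the
integrals $\int S^k$. Both have the form $\omega(X^k)$, with $\omega$ a linear
functional.

\medskip\noindent{\em Matrix case.} Let $X=T(S)$, and let $\omega$ select the
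$(s,t)$ entry. The entries of $T(\xi_L)$ vanish unless both indices lie in
\[
J_L=\{0\le j\le p:\ \min(j,p-j)<4L\}.
\]
This set consists of at most two intervals and has at most $10L$ elements. Let
$w_L(f)$ be the vector with entries $e^{2\pi ijf}{\bf 1}_{J_L}(j)$, and put
$B_L(f)=w_L(f)w_L(f)^*$.

\medskip\noindent{\em Function case.} Assume that $S$ is a trigonometric
polynomial of degree at most $p$. Let $X=S$, with pointwise products, and let
$\omega$ be integration. Put $B_L(f)=D_L(\cdot-f)$, where $D_L(u)$ is the sum
of $e^{2\pi imu}$ over the $m$ with $\phi_L(m)\ne0$. Then
$|D_L|\le C\,\Gamma_L$.

\medskip
In both cases, (\ref{unity}) gives
\begin{equation}\label{X}
X=\sum_LX_L,\qquad X_L=\int\xi_L(f)B_L(f)\,df ,
\end{equation}
where $X_L$ is $T(\xi_L)$ or $\xi_L$. We could expand $X^k$ and apply
(\ref{U}) to all $k$ factors together. The error bound would then contain a
power of $\ln N$, which is too large when $n$ grows slowly. Instead, we apply
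(\ref{U}) only within groups of nearby scales.

Given a family of scales $(L_i)$, go through its indices in order of
increasing scale. The first index starts a group. If the current group has
least scale $L_-$ and greatest scale $L_+$, the next index joins it when its
scale is at most $L_-L_+$. Otherwise that index starts a new group. A group
with $r$ members satisfies $L_+\le L_-^r$.

For a group $G$, let $U_G$ be the estimator (\ref{U}) of
$\xi_G=\prod_{i\in G}\xi_{L_i}(f_i)$. We estimate $\omega(X^k)$ by
\begin{equation}\label{mk}
\hat m_k={\rm Re}\sum_{L_1,\ldots,L_k}\int
\omega\big(B_{L_1}(f_1)\cdots B_{L_k}(f_k)\big)\prod_GU_G\ df_1\cdots df_k .
\end{equation}

\begin{thm}\label{Tmom}
Let the series be linear with $S\le1$, and let $n=N-p\ge12$. In both cases,
and for every $k\ge1$,
\[
\rms{\hat m_k-\omega(X^k)}\le(2k)^{Ck}\,n^{-1/5},
\]
where $C$ depends only on $\mu$.
\end{thm}

\pf {\em Step 1: decomposition of the error.} By (\ref{X}), replacing every
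$U_G$ in (\ref{mk}) by $\xi_G$ gives $\omega(X^k)$. Number the groups
$G_1,G_2,\ldots$ in order of increasing scale, and use
\[
\prod_GU_G-\prod_G\xi_G=\sum_j\Big(\prod_{l<j}U_{G_l}\Big)
(U_{G_j}-\xi_{G_j})\Big(\prod_{l>j}\xi_{G_l}\Big).
\]
Collect the terms which have the same set $A=G_1\cup\cdots\cup G_j$ and the
same scales $(L_i)_{i\in A}$. These data determine $G_1,\ldots,G_j$. Write
$A_1=G_j$ and $A_0=A\setminus A_1$, and let $L_\pm$ now be the extreme scales
of $A_1$.

The only constraint on the scales outside $A$ is that each exceeds $L_-L_+$.
Sum over these scales and integrate over their frequencies. Each factor with
index outside $A$ then becomes
\[
Y=\sum_{L>L_-L_+}X_L .
\]
This equals $T(g)$ in the matrix case and $g$ in the function case, where
$g=S-\sum_{L\le L_-L_+}\xi_L$. The large scales have thus been summed exactly,
and their number plays no further role. The collected term is
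\begin{equation}\label{term}
\int K({\bf f})\Big(\prod_{l<j}U_{G_l}\Big)(U_{A_1}-\xi_{A_1})\,d{\bf f},
\qquad {\bf f}=(f_i)_{i\in A}.
\end{equation}
Here $K({\bf f})$ is $\omega$ applied to the ordered product with
$B_{L_i}(f_i)$ in each position $i\in A$ and $Y$ in the other positions. It is
nonrandom.

Let $M$ be the greatest scale in $A_0$, with $M=1$ if $A_0$ is empty. Put
\[
\rho=L_-/M,\qquad \lambda=(k+1)^2\ln\rho .
\]
If $A_0$ is not empty, the grouping rule shows that $\rho$ exceeds the least
scale of $G_{j-1}$. In either case it follows that
\begin{equation}\label{rho}
\rho>n/4,\qquad M\le\rho^k,\qquad L_-\le\rho^{k+1},\qquad
L_-L_+\le L_-^{k+1}\le e^\lambda .
\end{equation}
In particular, (\ref{fejer}) gives $|g|\le C\lambda$.

\medskip\noindent{\em Step 2: a majorant for $K$.} We have
$|K|\le\lambda^{Ck}Q$, where
\[
Q({\bf f})=\prod_{(i,i')}\Gamma_{\min(L_i,L_{i'})}(f_i-f_{i'})
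\qquad\mbox{or}\qquad
Q({\bf f})=\int\prod_{i\in A}\Gamma_{L_i}(u-f_i)\,du
\]
in the matrix and function cases respectively. The first product is over the
pairs of consecutive elements of $A$. In the function case, the bound is
immediate. In the matrix case, $K$ is a product of factors
$w_{L_i}(f_i)^*Y^{i'-i-1}w_{L_{i'}}(f_{i'})$ and two end factors. Up to
conjugation, each end factor is an entry of a vector $Y^lw_L(f)$. Lemma A of
the appendix bounds all these factors and gives the claim.

By (\ref{fejer}), $\int Q\le\lambda^{Ck}$. Also,
$\Gamma_L(f+v)\le2\Gamma_L(f)$ when $|v|\le1/L$. Hence $Q$ changes by a factor
of at most $2^k$ if all the $f_i$ with $i\in A_1$ are shifted by the same $v$,
where $|v|\le1/M$. Indeed, only factors of scale at most $M$ change, provided
that in the function case we shift $u$ as well.

Fix $(f_i)_{i\in A_0}$, and normalize $Q$ to a probability density $q$ in the
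remaining variables. Each marginal of $q$ satisfies $q_i(f)\le2^kq_i(f+v)$ for
$|v|\le1/M$. Integrating over $|v|\le1/(2M)$ gives $q_i\le2^kM$.

\medskip\noindent{\em Step 3: summation.} Apply Lemma \ref{Lprod} to the
integral over $(f_i)_{i\in A_1}$ in (\ref{term}). By the same lemma, the
product over $l<j$ is bounded by $\lambda^{Ck}$ for every realization.
Minkowski's inequality in $(f_i)_{i\in A_0}$ now bounds the rms norm of
(\ref{term}) by
\[
\lambda^{Ck}\big(L_-^{-1/4}+\rho^{-1/2}\big)\le\lambda^{Ck}\rho^{-1/4}.
\]
If $2^l\le\rho<2^{l+1}$, then (\ref{rho}) leaves at most $(l+1)(k+1)^2$
possible values for each scale in $A$. There are therefore at most
$[1+(l+1)(k+1)^2]^k$ such terms. The total rms error is at most
\[
\sum_{l:\ 2^l>n/8}(2kl)^{Ck}\,2^{-l/4}.
\]
For $b>0$ we have $l^{b}\le(20b)^{b}2^{l/20}$. Taking $b=Ck$ and summing the
geometric series proves the theorem. \epf

For $x\ge16$, put $\ell(x)=\ln x/\ln\ln x$.

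\begin{cor}\label{Cpred}
Let the series be linear with $S_{\min}\le S\le S_{\max}$, and let
$n=N-p\ge16$. Each of the following has an estimator whose rms error is at
most $Ce^{-c\,\ell(n)}$, uniformly in $p$ and in the series:

{\rm(a)} any given entry of $T(S)^{-1}$;

{\rm(b)} $\ln\sigma_p^2$, and any given coefficient of the best linear
predictor of order $p$;

{\rm(c)} $\int\ln S$, if $S$ is a trigonometric polynomial of degree at most
$p$.
\end{cor}

\pf The values of $S$ and the eigenvalues of $T(S)$ lie in $[S_{\min},1]$. On
this interval, the Taylor polynomials of degree $k$ of $1/x$ and $\ln x$ about
$x=1$ have error at most $Ce^{-ck}$. The absolute values of their coefficients
in powers of $x$ sum to at most $2^{k+1}$. Substituting $\hat m_j$ for $x^j$,
$1\le j\le k$, gives an rms error of at most
\[
Ce^{-ck}+2^{k+1}(2k)^{Ck}n^{-1/5}.
\]
Take $k=\lceil c_0\ell(n)\rceil$, with $c_0$ so small that the second term is
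at most $Cn^{-1/10}$. This proves (a) and (c).

For (b), clip the estimate of $[T(S)^{-1}]_{00}$ to $[1,1/S_{\min}]$. Then use
$\ln\sigma_p^2=-\ln[T(S)^{-1}]_{00}$, and the fact that the $j$th predictor
coefficient is $-[T(S)^{-1}]_{j0}/[T(S)^{-1}]_{00}$. \epf

Parts (a) and (b) assume no finite order model, and $S$ need not be
continuous.

\section{SMOOTHED LOG-SPECTRUM ESTIMATE}\label{SMOOTH}

Let $p\ge2$, and consider the linear series with $S_{\min}\le S\le S_{\max}$.
The class $\AR$ consists of those for which $1/S$ is a trigonometric
polynomial of degree at most $p$. The class $\MA$ consists of those for which
$S$ is such a polynomial. For either class, the minimax error is
\[
R(N,p,h)=\inf_{\hat\theta}\ \sup\ \rms{\hat\theta-\theta_h(f_0)} .
\]
The infimum is over all estimators, and the supremum is over the class.

To estimate a local average, we filter the record to a narrow band and
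subsample it, so that the band fills the whole circle. The order and the
record length then shrink by about the same factor, and Corollary \ref{Cpred}
applies.

\begin{thm}\label{Tup}
For both $\AR$ and $\MA$, and whenever $n_h\ge16$,
\[
R(N,p,h)\le C\exp\left(-c\,\frac{\ln n_h}{\ln\ln n_h}\right).
\]
\end{thm}

\pf Since $\theta$ is bounded, we may assume that $n_h$ is large. Put
$d=\lceil n/\sqrt{n_h}\rceil$. As $n_h\le2n$, we have $d\le2n/\sqrt{n_h}$.

Replace $\theta$ by its average $\theta_I$ on each band
$I=[j/(2d),(j+1)/(2d))$. This changes (\ref{target}) by at most $C/(dh)$,
because $\kappa$ has bounded variation. It also changes it by at most $Cp/d$,
because Bernstein's inequality gives $|\theta'|\le Cp$. The smaller of these
bounds is at most $Cn_h^{-1/2}$. After the replacement, (\ref{target}) is a
convex combination of the $\theta_I$. Since $\theta$ is even, it suffices to
estimate $\theta_I$ for each $I\subset[0,\frac12]$.

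Let $\Omega=I\cup(-I)$ and $W=F_{n/4}*{\bf 1}_\Omega$. The translates of
$\Omega$ by multiples of $1/d$ tile the circle. Hence
\[
W\ge0,\qquad \sum_{l=0}^{d-1}W(f+l/d)=1 .
\]
A shift by $v$ changes ${\bf 1}_\Omega$ by at most
$\min(4|v|,2/d)\le4\sqrt{|v|/d}$ in $L^1$. With (\ref{fejer}), this gives
\begin{equation}\label{eta}
\eta\equiv d\int|W-{\bf 1}_\Omega|\le C\sqrt{d/n}\le Cn_h^{-1/4}.
\end{equation}
Thus $\theta_W\equiv d\int W\theta$ differs from $\theta_I$ by at most
$C\eta$.

Let $m<n/4$ be the degree of $W$, and let $(\nu_0,\ldots,\nu_m)$ be its
Fej\'er--Riesz factor. The series
\[
y_t=\sqrt d\,\sum_{s=0}^m\nu_s\,x_{1+dt+s}
\]
is linear, and we observe $N'=\lceil(N-m)/d\rceil$ consecutive values of it.
Write $W_l,S_l$ for the values of $W,S$ at $(u+l)/d$, and define
\[
\tilde S(u)=\sum_{l=0}^{d-1}W_lS_l,\qquad P(u)=\sum_{l=0}^{d-1}W_l/S_l .
\]
The spectral density of $y$ is $\tilde S$, which lies in
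$[S_{\min},S_{\max}]$. Put $p'=\lfloor(p+m)/d\rfloor$. For $\MA$, $\tilde S$
is a trigonometric polynomial of degree at most $p'$. For $\AR$, the same
holds for $P$. Moreover,
\begin{equation}\label{slack}
N'-p'\ge(n-2m)/d\ge\sqrt{n_h}/4 .
\end{equation}

Jensen's inequality gives $\int\ln\tilde S\ge\theta_W$ and
$\int\ln P\ge-\theta_W$. Expanding the product gives
\[
\tilde SP\le1+\frac{S_{\max}}{S_{\min}}\sum_lW_l(1-W_l).
\]
Since $W(1-W)\le|W-{\bf 1}_\Omega|$, we have $\int\tilde SP\le1+C\eta$.
Therefore
\begin{equation}\label{sand}
\theta_W\ \le\ \int\ln\tilde S\ \le\ \ln\int\tilde SP-\int\ln P\ \le\
\theta_W+C\eta .
\end{equation}
For $\MA$, we estimate $\int\ln\tilde S$ by Corollary \ref{Cpred}(c).

For $\AR$, let $\tilde\sigma^2$ be the prediction variance of order $p'$ of
$y$. The Szeg\H{o}--Kolmogorov formula gives
$\ln\tilde\sigma^2\ge\int\ln\tilde S$. The Fej\'er--Riesz factor of $P$,
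divided by its zeroth entry, is a prediction error filter of order $p'$. Hence
$\tilde\sigma^2\le\exp(-\int\ln P)\int\tilde SP$. So $\ln\tilde\sigma^2$ lies
between the two middle terms of (\ref{sand}), and we estimate it by Corollary
\ref{Cpred}(b).

In both cases, (\ref{eta})--(\ref{sand}) bound the rms error for $\theta_I$ by
$Cn_h^{-1/4}+Ce^{-c\,\ell(\sqrt{n_h}/4)}$. This is at most
$Ce^{-c\,\ell(n_h)}$ after a change of constants. \epf

\section{LOWER BOUNDS}\label{LOWER}

The series in this section are Gaussian, and are scaled so that
$S_{\min}<1<S_{\max}$. Let $T_N(g)$ be the $N\times N$ Toeplitz matrix of a
function $g$ with Fourier coefficients $g_m$. Its Frobenius norm is given by
\begin{equation}\label{HS}
\|T_N(g)\|_F^2=\sum_m(N-|m|)_+|g_m|^2 .
\end{equation}
We first show that condition (\ref{nh}) is necessary.

\begin{thm}\label{Tlow}
For both $\AR$ and $\MA$, and all $N\ge1$, $p\ge2$ and $0\le h\le1$,
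\[
R(N,p,h)\ge\frac{c}{1+n_h}.
\]
\end{thm}

\pf Put $H=h+1/p$ and $d=\max(1,\lfloor1/(2H)\rfloor)$. Then $dh\le1$,
$d\le p-1$ and $1/d\le4H$. The window
\[
w(f)=\frac{F_d(f-f_0)+F_d(f+f_0)}{2d}
\]
satisfies $0\le w\le1$ and $\int w=1/d$. Also, $w\ge2/\pi^2$ for
$|f-f_0|\le h/2$.

Let $z=e^{2\pi if}$, and let $\eta>0$ be small. Choose real polynomials $A,B$
of degree less than $d$ such that $|A(z)|^2=1+\eta w$, $|B(z)|^2=\eta w$, and
$A$ has no zeros in the closed unit disc. We compare unit white noise with
four alternatives, indexed by a sign and by $j\in\{p-d,p-d+1\}$:
\begin{align*}
\MA:&\quad S_{j,\pm}=1\pm{\rm Re}(z^jB),\\
\AR:&\quad S_{j,\pm}=\frac1{|A\pm z^jB|^{2}}
=\frac{1-|\beta_j|^2}{|1\pm\beta_j|^2}
={\rm Re}\,\frac{1\mp\beta_j}{1\pm\beta_j},\qquad \beta_j=z^jB/A .
\end{align*}
For small $\eta$, these spectra belong to the stated classes, and
$|S_{j,\pm}-1|\le C\sqrt{\eta w}$. The Fourier coefficients of $S_{j,\pm}-1$
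vanish for $|m|<p-d$. For $\AR$, this follows by expanding the last expression
in powers of $\beta_j$.

For $\|\Delta\|\le\frac12$, the Kullback--Leibler divergence of
${\cal N}(0,I+\Delta)$ from ${\cal N}(0,I)$ is at most $\|\Delta\|_F^2$. By
(\ref{HS}), each alternative therefore has divergence from white noise at most
\[
C\eta\,[(N-p)_++d]/d\le C\eta(1+n_h).
\]

On the other hand, $S_{j,+}S_{j,-}$ equals $1-({\rm Re}\,z^jB)^2$ for $\MA$,
and $[1+4({\rm Im}\,\beta_j)^2/(1-|\beta_j|^2)^2]^{-1}$ for $\AR$. For every
complex $\beta$,
\[
({\rm Re}\,\beta)^2+({\rm Re}\,z\beta)^2\ge(1-|\cos2\pi f|)\,|\beta|^2,
\]
and the same holds for imaginary parts. Hence
\[
\sum_{j,\pm}\ln S_{j,\pm}(f)\le-c\,\eta\,w(f)\,(1-|\cos2\pi f|).
\]
The integral $\int\kappa(u)(1-|\cos2\pi(f_0+hu)|)\,du$ is continuous and
positive for $h\in[0,1]$. Thus one of the alternatives has
$\theta_h(f_0)\le-c\eta$, whereas white noise has $\theta_h(f_0)=0$. Take
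$\eta=c_0/(1+n_h)$ with $c_0$ small. Le Cam's two point bound
\cite[Ch.~2]{Tsy} completes the proof. \epf

Theorems \ref{Tup} and \ref{Tlow} give the criterion stated in the
introduction.

\begin{cor}\label{Ciff}
For both $\AR$ and $\MA$, and along any sequence of triples $(N,p,h)$,
\[
R(N,p,h)\to0\quad\mbox{if and only if}\quad(N-p)(h+1/p)\to\infty .
\]
In particular, the innovation variance has a uniformly consistent estimator if
and only if $N-p\to\infty$.
\end{cor}

The rate in Corollary \ref{Cpred} is slower than every power of $n$. For long
moving averages, this cannot be avoided.

\begin{thm}\label{Tsharp}
Fix $\gamma>1$. Let $R$ be the minimax rms error for $\int\ln S$ over $\MA$.
If $n=N-p$ is sufficiently large and $p\ge n^\gamma$, then
\[
\exp\left(-C\frac{\ln n}{\ln\ln n}\right)\le R\le
\exp\left(-c\frac{\ln n}{\ln\ln n}\right).
\]
\end{thm}

\pf The upper bound is Corollary \ref{Cpred}(c). For the lower bound, we use
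spectral peaks of height about one whose Toeplitz matrices are small.

Let $k=2\lceil2\ell(n)\rceil$, so that $2^k=n^{o(1)}$. There are $k$ scales in
$[n,2^kn)$, and all are at most $N/4$. Summing over them, put
\[
\psi=\frac1k\sum_L\frac{V_L}L,\qquad
\psi_j(f)=\psi(f-f_j)+\psi(f+f_j),\qquad
f_j=\frac18+\frac j{4n},\quad1\le j\le n .
\]
The $\psi_j$ are even trigonometric polynomials of degree at most $p$. We
claim that
\begin{equation}\label{psi}
\sum_j|\psi_j|\le C,\qquad \int|\psi_j|\le\frac Cn,\qquad
\|T_N(\psi_j)\|_F^2\le\frac Ck,\qquad \int\psi_j^k\ge\frac{e^{-Ck}}n .
\end{equation}
The first two bounds follow from $|\psi(f)|\le C(1+n|f|)^{-2}$. The third
follows from (\ref{HS}), since each lag belongs to at most two scales and
$\sum_m(N-|m|)\phi_L(m)^2\le CL^2$.

For the fourth bound, note that the Fourier coefficients of $\psi$ are
nonnegative and are supported on $0<N-|m|<2^{k+2}n$. Their sum is
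$\psi(0)\ge1$. With $v=1/(100\cdot2^kn)$, it follows that
\[
|\psi(f)-\psi(0)\cos2\pi Nf|\le0.26\,\psi(0)\qquad\mbox{for }|f|\le v .
\]
On at least half of this interval, $|\cos2\pi Nf|\ge\frac12$. The reflected
term $\psi(f+f_j)$ is ${\cal O}(n^{-2})$ near $f_j$. So $|\psi_j|\ge\frac15$
on a set of measure at least $v$. As $k$ is even, (\ref{psi}) is proved.

Let $S=1+\sum_ju_j\psi_j$ with $u_j\in[0,\eta]$. Fix the constant $\eta\le1$
so small that $S$ always belongs to $\MA$ and $|S-1|\le\frac12$. Let $\pi_0$
and $\pi_1$ be the laws of $\eta b/k$, where $b$ is a binomial $(k,\frac12)$
variable conditioned to be even or odd, respectively. By the mean value
theorem for finite differences, every smooth function $\varphi$ satisfies
\begin{equation}\label{diff}
\int\varphi\,d(\pi_0-\pi_1)=2^{1-k}(\eta/k)^k\varphi^{(k)}(u_*)
\qquad\mbox{for some }u_*\in[0,\eta].
\end{equation}
We compare the priors $\pi_0^{\otimes n}$ and $\pi_1^{\otimes n}$ on
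$(u_1,\ldots,u_n)$ by changing the law of one coordinate at a time.

First consider the functional. By (\ref{psi}),
\[
\frac{\partial^k}{\partial u_j^k}\int\ln S=-(k-1)!\int(\psi_j/S)^k
\le-(k-1)!\,e^{-Ck}/n .
\]
By (\ref{diff}), each of the $n$ changes moves the prior mean of $\int\ln S$
in the same direction, by at least $e^{-Ck}/n$. The two prior means thus
differ by at least $e^{-Ck}=n^{-o(1)}$. Both prior variances are at most
$C/n$, by the Efron--Stein inequality and the second bound in (\ref{psi}).

Next consider the law of the record. Fix all coordinates except $u_j=u$, and
whiten the record by its covariance at $u=0$. The covariance becomes
$I+u\Delta$, with $\|\Delta\|_F^2\le C/k$. Let $\Lambda_u$ be the likelihood
ratio with respect to $u=0$. Under the law with $u=0$, a Gaussian integral
gives
\[
\E\Lambda_u\Lambda_{u'}=\det(I-uu'\Delta^2)^{-1/2}=\sum_{r\ge0}a_r(uu')^r,
\qquad 0\le a_r\le\|\Delta\|_F^{2r}.
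\]
By (\ref{diff}), $\pi_0$ and $\pi_1$ have the same moments of order less than
$k$. Hence
\[
\E\Big(\int\Lambda_u\,d(\pi_0-\pi_1)\Big)^2\le\sum_{r\ge k}(C/k)^r
\le2(C/k)^k .
\]
Adding the $n$ changes, we find that the two mixture laws of the record are
within $n(C/k)^{k/2}=n^{-1+o(1)}$ in total variation.

Suppose that an estimator had rms error below a small constant times the
difference of the prior means. By Chebyshev's inequality, it would distinguish
the two mixtures with both error probabilities below $\frac14$. This
contradicts the total variation bound. Thus $R\ge e^{-Ck}$. \epf

\section{REMARKS}\label{REM}

1) Davis and Jones \cite{DJ} estimated the innovation variance by averaging
the log-periodogram. Hannan and Nicholls \cite{HN} reduced the variance by
pooling, and Walden \cite{Wal} did so by multi-tapering. Riedel and Sidorenko
\cite{RS} analyzed the kernel smoothed version. These papers keep the spectrum
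fixed or treat it as locally flat. Later results on asymptotic equivalence
\cite{GNZ} and on multi-taper risk \cite{Rom} assume smoothness. They do not
cover $\AR$ or $\MA$ with $p$ comparable to $N$, where $S$ can change by a
constant factor between adjacent Fourier frequencies.

2) The classical theory of long autoregressions assumes $p^3/N\to0$
\cite{Berk}, or orders below $N^{1/2}$ \cite{IW}. The closest result in spirit
is that of Kong and Valiant \cite{KV}, which extends work of Dicker
\cite{Dic}. They estimate the residual variance of a regression on $p$
variables from $n<p$ independent rows. In that problem, $n$ must be at least
of order $\sqrt p$ even when the covariance of the regressors is known. When
it is unknown, the required power of $p$ approaches one as the tolerated error
decreases. An autoregression has $n=N-p$ rows, and Corollary \ref{Ciff} shows
that stationarity removes the dependence on $p$ entirely. We know of no
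earlier result of this kind.

3) Several tools are borrowed. Polynomial approximation followed by unbiased
estimation of the monomials, and the dual use of priors with matching moments,
come from Lepski, Nemirovski and Spokoiny \cite{LNS}; see also \cite{CL,WY}.
The approximation of $1/x$ for a residual variance is used in \cite{KV}.
Spectral factorization, Lindeberg's replacement method, and the low rank of
the commutator of a Toeplitz matrix with the shift are classical. The step
which makes our error independent of $p$ is the grouping of scales in
(\ref{mk}).

4) The exact rate for autoregressions remains open. For their innovation
variance, we have only the bounds $c/n$ and $Ce^{-c\,\ell(n)}$. The estimators
use an upper bound on the order and the constants $S_{\min},S_{\max}$. We make
no claim about their computational cost or their accuracy for moderate $n$.

\section{SUMMARY}\label{SUM}

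For an autoregression or moving average of order $p$ with bounded dynamic
range, the log-spectrum smoothed with bandwidth $h$ can be estimated uniformly
consistently exactly when $(N-p)(h+1/p)\to\infty$. The innovation variance can
be estimated to a small accuracy $\delta$ from
$p+\delta^{-C\ln\ln(1/\delta)}$ observations. For long moving averages, this
is optimal apart from the value of $C$.

The estimate has four stages: 1) filter and subsample the record band by band;
2) approximate the reciprocal or the logarithm by a polynomial; 3) split the
lags by their distance from $N$, and group the resulting scales; 4) estimate
the product within each group by even powers of single-taper transforms.

\section*{APPENDIX: PRODUCTS OF TOEPLITZ MATRICES}

\noindent{\bf Lemma A} {\em Let $\lambda\ge2$ and $Y=T(g)$, where $g$ is real
and $|g|\le C_0\lambda$. Let $1\le L,L'\le e^\lambda$. For every $j\ge0$,
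every index $t$, and all $f,f'$,
\[
|(Y^jw_L(f))_t|\le\lambda^{C(j+1)},\qquad
|w_L(f)^*Y^jw_{L'}(f')|\le\lambda^{C(j+1)}\,\Gamma_{\min(L,L')}(f-f'),
\]
where $C$ depends only on $C_0$.}

\medskip
\pf We use the theorem of M.~Riesz \cite[Ch.~VII]{Zyg}: for $1<q\le2$,
restricting a Fourier series to an interval of indices is an operator of norm
at most $C/(q-1)$ on $L^q$. Take $q=1+1/\lambda$. The transform of $T(g)v$ is
such a restriction of $g\hat v$. Thus $Y$ increases $\|\hat v\|_q$ by a factor
of at most $C\lambda^2$. The same holds for the shift $Z$, defined by
$(Zv)_s=v_{s-1}$ with $v_{-1}=0$, and for $Z^*$. Both are Toeplitz matrices of
functions of modulus one.

The transform of $w_L(f)$ is bounded by $C\,\Gamma_L(\cdot-f)$. Its $L^q$ norm
is therefore at most $CL^{1-1/q}(\int\Gamma_L)^{1/q}\le C\lambda$. Since
$|v_t|\le\|\hat v\|_q$, we have
\[
|(\Pi\,w_L(f))_t|\le\lambda^{C(l+1)}
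\quad\mbox{for every product $\Pi$ of $l$ factors from }\{Y,Z,Z^*\}.
\tag{A1}
\]
This contains the first claim.

Write $w=w_L(f)$ and $w'=w_{L'}(f')$. As $Y$ is Hermitian, we may sum (A1)
over the smaller of their two supports. This gives
\[
|w^*Y^jw'|\le\lambda^{C(j+1)}\min(L,L').\tag{A2}
\]

To obtain decay in $f-f'$, note that
\[
Zw'=e^{-2\pi if'}w'+r',\qquad Z^*w=e^{2\pi if}w+r,
\]
where $r$ and $r'$ each have at most four nonzero entries, of modulus one.
Consequently
\[
(e^{-2\pi if'}-e^{-2\pi if})\,w^*Y^jw'
=w^*(Y^jZ-ZY^j)w'-w^*Y^jr'+r^*Y^jw' .\tag{A3}
\]
The last two terms are bounded by (A1). Let $\delta_t$ be the $t$th coordinate
vector. Because $Y$ is Toeplitz,
\[
YZ-ZY=\delta_0\delta_0^*YZ-ZY\delta_p\delta_p^* .
\]
Insert this in $Y^jZ-ZY^j=\sum_{l=0}^{j-1}Y^l(YZ-ZY)Y^{j-1-l}$. The first term
on the right of (A3) becomes a sum of $2j$ products of two factors. Up to
conjugation, each factor has the form (A1), and the two lengths sum to at most
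$j+1$. Hence $|f-f'|\,|w^*Y^jw'|\le\lambda^{C(j+1)}$. Together with (A2), this
proves the second claim. \epf

\end{document}
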